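\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage{enumitem}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}
\newcommand{\T}{^{\top}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\bf Joint posterior contraction in robust regression under horseshoe+ priors:
two counterexamples and a short proof of a corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multivariate regression with heavy-tailed errors, horseshoe+ priors can shrink
the coefficient matrix and the error precision matrix together. The main theorem
of Arashi (2026) asserts that the posterior then contracts in Frobenius norm at
the rate known for Gaussian errors. We show that this theorem is false, so that it
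has no proof at full strength. Its design condition admits problems in which no
prior attains the rate. Even with an intercept as the only predictor, its
posterior for the precision matrix can be inconsistent when there are many
responses. We then give an elementary proof of a corrected theorem, under
conditions that exclude these examples. We obtain the asserted rate times
$\sqrt{\log n}$ for the original prior, and the asserted rate itself, in
polynomially growing dimension, when the two global scales are calibrated. The
proof uses the fact that a horseshoe+ vector is nearly sparse relative to its own
length, whatever its global scale. Hoeffding's inequality for three bounded
statistics then supplies the tests.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider $n$ independent responses $y_i\in\mathbb{R}^q$ with fixed predictors
$x_i\in\mathbb{R}^p$, following
\begin{equation}
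y_i=B\T x_i+w_i^{-1/2}\,\Omega^{-1/2}g_i,\qquad g_i\sim\mathcal{N}_q(0,I).
\label{eq:model}
\end{equation}
The weights $w_i>0$ are drawn from a known law, independently of the $g_i$. Gamma
weights give multivariate $t$ errors. \citet{arashi} puts horseshoe+ priors
\citep{bhadra} on $B$ and on the off-diagonal part of $\Omega$. Let the true
$B_0$ have $s_B$ nonzero entries, let the true $\Omega_0$ have $s_\Omega$ nonzero
entries above the diagonal, and put $s=s_B+s_\Omega+q$. Theorem~1 of that paper
asserts, under conditions (A1)--(A5) below, that for some constant $M$
\begin{equation}
\Pi\bigl(\|B-B_0\|_F+\|\Omega-\Omega_0\|_F>M\epsilon_n\mid Y\bigr)\to0
\quad\text{in probability},\qquad \epsilon_n^2=\frac{s\log(pq)}{n}.
\label{eq:claim}
\end{equation}
The argument given there applies the theorem of \citet{ggv} to a sieve of exactly
sparse matrices. The prior is continuous, so that sieve has prior probability
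zero whenever it forces an entry to vanish. A later version of the preprint
\citep{arashi2} turns to outlier rejection, and its theory section no longer
contains \eqref{eq:claim}. We know of no earlier disproof.

The closest positive results concern Gaussian errors. \citet{song} treat sparse
regression, \citet{zhang} multivariate regression, and \citet{sagar} the
graphical horseshoe. They obtain a sieve by making the global scale polynomially
small, and the last paper also restricts the eigenvalues allowed by the prior.
Global scales learned from the data are analysed by \citet{pas} for normal means.
For orthogonal designs, \citet{wakayama} proves sharp minimaxity of the posterior
mean under a half-Cauchy global scale. In those two settings the likelihood
factorises over coordinates, which it does not in \eqref{eq:model}.

\paragraph{Contributions.}
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
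\item We disprove \eqref{eq:claim} under (A1)--(A5), for every prior and every
admissible mixing law (Theorem~\ref{thm:false}).
\item With a stronger design condition, we prove contraction of $B$ in Frobenius
norm, of $\Omega$ in spectral norm, and of $\Omega$ up to a scalar factor in
Frobenius norm (Theorem~\ref{thm:main}). The proof needs no general contraction
theorem, no Hellinger estimates for the mixture densities and no analysis of the
posterior of the global scales.
\item For $t$ errors we control the remaining scalar factor
(Theorem~\ref{thm:scale}). When $s\asymp q$, the full Frobenius bound holds for
$q$ up to about $\sqrt n$ and can fail beyond that.
\end{enumerate}

Section~\ref{sec:prelim} lists the standard facts we use and
Section~\ref{sec:model} describes the prior. The results are stated in
Section~\ref{sec:theory}, their limits are discussed in
Section~\ref{sec:discussion}, and the appendix contains the proofs.

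\section{Preliminaries and notation}
\label{sec:prelim}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Euclidean, Frobenius
and spectral norms, $\av a_i=n^{-1}\sum_{i=1}^na_i$, and
$\Sigma_0=\Omega_0^{-1}$. An array is $m$-sparse if it has at most $m$ nonzero
entries. The parameter, including all prior scales, is $\vartheta$. The data $Y$
have law $P_\vartheta$, and their true law is $P_0$. The posterior
\emph{concentrates} on a sequence of sets if their posterior probability tends to
one in $P_0$-probability. Constants do not depend on $n$, and inequalities are
meant for large $n$.

Besides Pinsker's inequality, we use three textbook facts
\citep{boucheron,vershynin}.

\emph{Hoeffding's inequality.} An average of $n$ independent variables in
$[-1,1]$ deviates from its mean by more than $x$ with probability at most
$2e^{-nx^2/2}$.

\emph{Chernoff's bounds.} A sum $S$ of independent variables in $[0,1]$ satisfies
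$P(S\le ES/2)\le e^{-ES/8}$, and $P(S\ge2\mu)\le e^{-\mu/3}$ for every
$\mu\ge ES$.

\emph{Nets.} The unit sphere of $\mathbb{R}^k$ contains a $\delta$-net with at
most $(1+2/\delta)^k$ points. If $A$ is symmetric, then
$\|A\|_2\le2\max_a|a\T Aa|$, where $a$ ranges over a $1/4$-net.

\section{Model and joint horseshoe+ prior}
\label{sec:model}

The likelihood is \eqref{eq:model} with the weights integrated out. A standard
horseshoe+ variable is $\xi=\lambda\eta Z$, where $\lambda,\eta$ are standard
half-Cauchy, $Z$ is standard normal, and the three are independent. Let
$\Pi^\circ$ be the law of
\[
\beta_{jk}=\tau\xi_{jk},\qquad
\omega_{kl}=\omega_{lk}=\rho\,\xi'_{kl}\quad(k<l),\qquad
\omega_{kk}\sim\text{exponential with rate }\theta/2 .
\]
Here $\theta>0$ is fixed, the $\xi_{jk}$ and $\xi'_{kl}$ are copies of $\xi$, and
they, the $\omega_{kk}$, $\tau$ and $\rho$ are all independent. The prior $\Pi$
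is $\Pi^\circ$ conditioned on $\Omega\succ0$. We consider two laws for the global
scales, each with its own rate $r_n$.
\begin{itemize}[leftmargin=3em]
\item[(P1)] \emph{The prior of \citet{arashi}.} The scales $\tau,\rho$ are
standard half-Cauchy, and $r_n=\epsilon_n\sqrt{\log n}$.
\item[(P2)] \emph{Calibrated scales.} The scales $\tau,\rho$ are exponential with
mean $n^{-7}$, and $r_n=\sqrt{s\log n/n}$.
\end{itemize}
The second choice follows the calibration idea of \citet{song} and does not use
$s$. For it, $r_n\lesssim\epsilon_n$ whenever $pq$ is at least a positive power
of $n$.

\section{Theoretical results}
\label{sec:theory}

The dimensions and the true parameters may depend on $n$, with $pq\ge2$. The
conditions of \citet{arashi} are as follows.
\begin{itemize}[leftmargin=3em]
\item[(A1)] $(1+s_B+s_\Omega)\log(pq)=o(n)$.
\item[(A2)] The eigenvalues of $\av x_ix_i\T$ lie in a fixed interval
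$[c_1,c_2]\subset(0,\infty)$.
\item[(A3)] The eigenvalues of $\Omega_0$ lie in a fixed interval
$[\underline k,\overline k]\subset(0,\infty)$.
\item[(A4)] The law of $w$ is fixed, $Ew<\infty$, $Ew^{-1}<\infty$, and
$P(w<u)>0$ for all $u>0$.
\item[(A5)] The nonzero entries of $B_0$ and $\Omega_0$ are at least a constant
times $\sqrt{\log(pq)/n}$ in absolute value.
\end{itemize}
The original (A4) also prescribes the behaviour of the density of $w$ at zero,
and is declared to include the $t$ errors. Theorems~\ref{thm:false}
and~\ref{thm:main} hold for every law in the larger class above. The $t_\nu$
error has $w\sim\mathrm{Ga}(\nu/2,\nu/2)$, with shape and rate $\nu/2$, and
belongs to this class when $\nu>2$.

\subsection{A counterexample for every prior}

\begin{theorem}[Failure of the asserted rate]
\label{thm:false}
Take any mixing law satisfying \textnormal{(A4)} and any sequence of priors. Let
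$q=1$, $\Omega_0=1$ and $p=n$, with design matrix $\sqrt n\,I_n$. There are
bounded vectors $B_0$ with one nonzero entry such that \textnormal{(A1)--(A5)}
hold, with any constant in \textnormal{(A5)}, and for every $M$
\[
P_0\bigl\{\Pi(\|B-B_0\|_F>M\epsilon_n\mid Y)\ge\tfrac12\bigr\}\to1 .
\]
\end{theorem}

In this design each coefficient is seen in one observation, where it cannot be
told from an outlier. That heavy tails slow down estimation in the sparse
sequence model is known; see \citet{comminges}. Appendix~\ref{app:false} gives a
direct proof. For $t$ errors it shows that the rate is missed by a power of $n$.

\subsection{Joint posterior contraction}

We add two conditions.
\begin{itemize}[leftmargin=3em]
\item[(A6)] There is a constant $\kappa>0$ with $\av|x_i\T h|\ge\kappa\|h\|$ for
all $h\in\mathbb{R}^p$.
\item[(A7)] The entries of $B_0$ are bounded by a fixed power of $n$.
\end{itemize}
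Condition (A6) is the lower bound of (A2) with absolute values in place of
squares. Given (A2), it is a small-ball condition of the kind used by
\citet{mendelson}: each direction is seen by a fixed fraction of the
observations. The example of Theorem~\ref{thm:false} shows that it cannot be
omitted. Define the overall scale of $\Omega$ relative to the truth by
\[
\alpha=\alpha(\Omega)=\tr(\Sigma_0\Omega)/q .
\]

\begin{theorem}[Joint contraction]
\label{thm:main}
Assume \textnormal{(A2)--(A4)}, \textnormal{(A6)} and \textnormal{(A7)}. Take
the prior \textnormal{(P1)} or \textnormal{(P2)}, and suppose that $r_n\to0$.
Then, for some constant $M$, the posterior concentrates on
\begin{equation}
\|B-B_0\|_F+\|\Omega-\Omega_0\|_2+\|\Omega-\alpha\Omega_0\|_F\le Mr_n .
\label{eq:main}
\end{equation}
\end{theorem}

For bounded $q$ this gives \eqref{eq:claim} with $r_n$ in place of $\epsilon_n$.
Condition (A5) is not needed, and (A1) follows from $r_n\to0$.

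The proof is in Appendix~\ref{app:main}. Under (P1) the global scales are of
order one with fixed positive probability, so the usual sieve of matrices with
few non-negligible entries is unavailable. We instead approximate only the
\emph{directions} of $B-B_0$ and $\Omega-\alpha\Omega_0$ by sparse matrices, and
the global scales cancel. That heavy-tailed samples are dominated by a few
entries goes back to \citet{darling}, and is studied as compressibility by
\citet{gribonval}. Lemma~\ref{lem:sparse} is a version with an exponential
probability bound. We build tests from concentration inequalities, as
\citet{gine} do, and pass to the posterior by the argument of \citet{lecam}.

\subsection{The overall scale under the $t$ error}

\begin{theorem}[Frobenius contraction and its failure]
\label{thm:scale}
Let the errors be $t_\nu$ with fixed $\nu>2$.
\begin{enumerate}[label=\textnormal{(\roman*)},leftmargin=2.2em]
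\item Assume the conditions of Theorem~\ref{thm:main} and
$qr_n^2\log^2n=O(1)$. Then, for some constant $M$, the posterior concentrates on
$\|B-B_0\|_F+\|\Omega-\Omega_0\|_F\le Mr_n$.
\item Take the prior \textnormal{(P1)}, $p=1$, $x_i=1$, $B_0=0$ and
$\Omega_0=\omega I$, with fixed $\omega>0$ different from $2/\theta$. Let
$\sqrt n\log n=o(q)$ and $q\log^2n=o(n)$. Then \textnormal{(A1)--(A7)} hold, but
for some $c>0$ the posterior concentrates on
$\|\Omega-\Omega_0\|_F\ge cq^{3/2}/n$.
\end{enumerate}
\end{theorem}

In part (ii), $q^{3/2}/n$ is of larger order than $r_n$. For
$q=\lfloor n^{2/3}\rfloor$ the posterior is inconsistent although
$\epsilon_n\to0$. The cause is that each row has one weight $w_i$, so the sample
carries information of order $n$ about the overall scale, however large $q$ is.
The $q$ exponential priors shift that scale by an amount of order $q/n$, and the
Frobenius norm multiplies the shift by $\sqrt q$.

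The proof, in Appendix~\ref{app:scale}, rescales $\Omega$ and $\rho$ together.
The same rescaling, extended to the weights, appears as a sampling step in
Proposition~11 of \citet{arashi2}.

\section{Discussion}
\label{sec:discussion}

The two counterexamples show that a correct form of \eqref{eq:claim} must
restrict both the design and the growth of $q$. Under the conditions of
Theorem~\ref{thm:main} with bounded $q$, or those of
Theorem~\ref{thm:scale}(i), the conclusion \eqref{eq:claim} holds as written for
(P2) in polynomially growing dimension. For the original prior it holds with an
extra factor $\sqrt{\log n}$.

The counterexamples do not force that factor, and we have not settled whether it
can be removed. Nor do we claim that (A7) or $r_n\to0$ is necessary. For
unbounded $q$ the full Frobenius bound is proved only for $t$ errors. We have
treated the symmetric mixtures \eqref{eq:model}, and not the skewed families that
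\citet{arashi} also fits.

\appendix
\section*{Appendix: proofs}

The letters $c,C$ denote positive constants that may change from line to line.

\section{Proof of Theorem~\ref{thm:false}}
\label{app:false}

The error density $f(x)=E\{(w/2\pi)^{1/2}e^{-wx^2/2}\}$ is bounded, continuous
and decreasing in $|x|$. Define $a_n>0$ by $f(2a_n)=n^{-1/2}$. By (A4), for every
$u>0$ there is $c_u>0$ with $f(x)\ge c_ue^{-ux^2/2}$, so
$a_n^2/\log n\to\infty$. Since $2xf(x)\le1$, also $a_n\le\sqrt n/4$.

Let $B^{(j)}$ be $a_n/\sqrt n$ times the $j$th coordinate vector. Write $Q_j$ for
the law of the data under $B^{(j)}$ and $Q_*$ for their law under $B=0$. The
balls of radius $a_n/(2\sqrt n)$ around the $B^{(j)}$ are disjoint. Hence so are
the events $\mathcal{E}_j$ that the $j$th ball has posterior probability above
$1/2$, and some $j$ has $Q_*(\mathcal{E}_j)\le1/n$. On $\{|y_j-a_n|\le a_n\}$ we
have $dQ_j/dQ_*=f(y_j-a_n)/f(y_j)\le f(0)\sqrt n$. Therefore
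\[
Q_j(\mathcal{E}_j)\le Q_j(|y_j-a_n|>a_n)+f(0)/\sqrt n\to0 .
\]
Take $B_0=B^{(j)}$. Since $\epsilon_n^2=2\log n/n=o(a_n^2/n)$, both (A5) and the
conclusion follow, and (A1)--(A3) are immediate. For $t_\nu$ errors,
$a_n\asymp n^{1/(2\nu+2)}$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{lemma}[Relative sparsity]
\label{lem:sparse}
Let $v\in\mathbb{R}^d$ have independent standard horseshoe+ entries, and let
$0<\delta<1$ and $K\ge1$. With probability at least $1-2e^{-K}$, the vector $v$
is within $\delta\|v\|$ of a $(256K/\delta^2)$-sparse vector.
\end{lemma}

\begin{proof}
We may assume $d>8K$. The tail
$\bar F(x)=P(|\xi|>x)=(2/\pi)E\arctan(\eta|Z|/x)$ is continuous, and $x\bar F(x)$
is increasing because $\arctan$ is concave on $[0,\infty)$. Choose $x$ with
$d\,\bar F(x)=8K$, and put $y=\delta^2x/8$ and $S=\sum_j\min(v_j^2/y^2,1)$. Then
\[
ES=\frac{d}{y^2}\int_0^y2u\bar F(u)\,\mathrm{d}u
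\le\frac{2d\,x\bar F(x)}{y}=\frac{128K}{\delta^2}.
\]
By Chernoff's bounds, with probability at least $1-2e^{-K}$ we have
$S\le256K/\delta^2$ and at least $4K$ of the $|v_j|$ exceed $x$. At most $S$ of
the $|v_j|$ exceed $y$, and the squares of the others sum to at most
$y^2S\le4K\delta^2x^2\le\delta^2\|v\|^2$.
\end{proof}

From now on assume the conditions of the theorem. They give $p\le n$ and
$s\log n\lesssim nr_n^2=o(n)$, so $q\le n$. Call an entry of $B$, or an entry of
$\Omega$ above the diagonal, \emph{null} if its true value is zero. There are at
most $2n^2$ null entries. Since $E|\xi|^{3/4}<\infty$, each of them satisfies
\begin{equation}
\Pi^\circ\bigl(|\text{entry}|>n^{-2}\mid\tau,\rho\bigr)\le\bar F(n^4)\le Cn^{-3}
\qquad\text{when }\tau,\rho\le n^{-6}.
\label{eq:null}
\end{equation}

\begin{lemma}[From the prior to the posterior]
\label{lem:transfer}
There is a constant $C_0\ge1$ such that the following holds with $K=C_0s\log n$.
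Let $\mathcal{A}$ be events with $P_0(\mathcal{A})\to1$, and let
$\mathcal{B}\subset\{\Omega\succ0\}$ be parameter sets with
$\int_{\mathcal{B}}P_\vartheta(\mathcal{A})\,\mathrm{d}\Pi^\circ=O(e^{-K})$. Then
$E_0\Pi(\mathcal{B}\mid Y)\to0$.
\end{lemma}

\begin{proof}
Let $U$ be the set on which all entries of $B$ and $\Omega$ are within $n^{-2}$
of the truth. On $U$ both Frobenius errors are at most $1/n$, so $\Omega\succ0$.

The event $\tau,\rho\in[n^{-7},2n^{-7}]$ has $\Pi^\circ$-probability at least
$cn^{-14}$. Given such scales the entries are independent, and by
\eqref{eq:null} all null entries meet their constraints with probability at least
$1/2$. Each of the other $s$ entries does so with probability at least $n^{-C}$.
For the diagonal of $\Omega$ this follows from (A3). For the rest it follows from
(A3) and (A7), since $\xi$ is a Cauchy variable times $\eta|Z|$ and so has
density at least $c/(1+x^2)$. Thus $\Pi^\circ(U)\ge e^{-K/2}$ for a suitable
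$C_0$.

Revealing the weights can only increase Kullback--Leibler divergence. The formula
for Gaussian laws, with $Ew<\infty$, therefore gives on $U$
\[
\mathrm{KL}(P_0\,\|\,P_\vartheta)\le
Cn\bigl(\|B-B_0\|_F^2+\|\Omega-\Omega_0\|_F^2\bigr)\le C/n .
\]
By Pinsker's inequality, the mixture
$Q=\int P_\vartheta\,\mathrm{d}\Pi^\circ(\vartheta\mid U)$ is within $o(1)$ of
$P_0$ in total variation. Write Bayes' formula with $\Pi^\circ$ restricted to
$\{\Omega\succ0\}$, the normalising constant having cancelled. Its denominator is
at least $\Pi^\circ(U)$ times the density of $Q$. Hence
\[
E_0\Pi(\mathcal{B}\mid Y)
\le o(1)+E_Q\{1_{\mathcal{A}}\Pi(\mathcal{B}\mid Y)\}
\le o(1)+e^{K/2}\int_{\mathcal{B}}P_\vartheta(\mathcal{A})\,\mathrm{d}\Pi^\circ
\to0. \qedhere
\]
\end{proof}

Fix a small constant $\delta\in(0,1)$, subject to the requirements in Steps 3
and 5. In the rest of this proof $c$ and $C$ do not depend on $\delta$, while the
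constants in $O(\cdot)$ and $\lesssim$ may. Put $H=B-B_0$ and
$\Delta=\Omega-\alpha\Omega_0$.

\medskip
\emph{Step 1: a sieve of directions.} Let $\mathcal{F}$ be the set on which each
of $H$ and $\Delta$, with $R$ denoting its Frobenius norm, either has $R\le r_n$
or lies within $\delta R$ of an $m$-sparse matrix, symmetric in the case of
$\Delta$. We claim that $\Pi^\circ(\mathcal{F}^c)\le4e^{-K}$ for an integer $m$
with $m\log(pq)\lesssim nr_n^2$.

At null positions $H$ agrees with $B$ and $\Delta$ agrees with $\Omega$. Under
(P1), apply Lemma~\ref{lem:sparse} to the null entries of each matrix, noting
that its conclusion is unchanged by multiplication by $\tau$ or $\rho$. Keeping
the true supports as well proves the claim with
$m=2s+\lceil512K/\delta^2\rceil$.

Under (P2), we have $\tau,\rho\le n^{-6}$ except with probability $2e^{-n}$. In
that case \eqref{eq:null} shows that $k=\lceil2C_0s\rceil$ or more null entries
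exceed $n^{-2}$ in absolute value with probability at most $(C/n)^k\le e^{-K}$.
In each matrix the smaller null entries have Frobenius norm at most
$1/n\le\delta r_n$. This proves the claim with $m=2s+2k$.

Take $\delta$-nets $\mathcal{G}_B$ and $\mathcal{G}_\Omega$ in the sets of
$m$-sparse matrices of Frobenius norm one, respectively $p\times q$ and symmetric
$q\times q$. Their sizes can be taken to be at most $(3pq/\delta)^m$ and
$(3q^2/\delta)^m$. On $\mathcal{F}$, if $H$ or $\Delta$ has norm $R>r_n$, then
that matrix divided by $R$ is within $3\delta$ of its net.

\medskip
\emph{Step 2: three statistics.} Put $e_i=y_i-B_0\T x_i$ and
$z_i=\Omega_0^{1/2}e_i$. Under $P_\vartheta$, the vector $z_i$ has the law of
\[
\mu_i+w^{-1/2}V^{1/2}g,\qquad\text{where }
\mu_i=\Omega_0^{1/2}H\T x_i,\quad V=\Omega_0^{1/2}\Omega^{-1}\Omega_0^{1/2},
\quad g\sim\mathcal{N}_q(0,I).
\]
Let $L(G)=\Sigma_0^{1/2}G\Sigma_0^{1/2}-q^{-1}\tr(\Sigma_0G)I$. This matrix has
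trace zero, and $\|L(G)\|_F\le\|G\|_F/\underline k$. Consider
\begin{align*}
T_1(a)&=\av\cos(a\T z_i), && a\text{ in a $1/4$-net of the unit sphere of }\mathbb{R}^q,\\
T_2(G)&=\av\,1\{\|G\T x_i\|\ge\kappa/2\}\tanh\bigl(x_i\T Ge_i/\|G\T x_i\|\bigr),
&& G\in\mathcal{G}_B,\\
T_3(G)&=\av\tanh\bigl(z_i\T L(G)z_i\bigr), && G\in\mathcal{G}_\Omega ,
\end{align*}
where the first net has at most $9^q$ points. There are $\exp\{O(nr_n^2)\}$
statistics in all. Let $\mathcal{A}$ be the event that each is within $M_0r_n$ of
its $P_0$-mean. For a large constant $M_0$, Hoeffding's inequality gives
$P_0(\mathcal{A})\to1$. It also gives $P_\vartheta(\mathcal{A})\le2e^{-K}$
whenever the two means of some statistic differ by more than $2M_0r_n$. By
Lemma~\ref{lem:transfer}, the posterior concentrates on those
$\vartheta\in\mathcal{F}$ for which
\begin{equation}
|E_\vartheta T-E_0T|\le2M_0r_n\qquad\text{for all these statistics }T.
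\label{eq:means}
\end{equation}
It remains to show that every such $\vartheta$ satisfies \eqref{eq:main}. We use
that $\tanh$ is odd, increasing and $1$-Lipschitz, and that on any fixed bounded
range of $x$
\begin{equation}
\tanh(x+b)-\tanh x\ge c\min(b,1)\qquad(b\ge0).
\label{eq:tanh}
\end{equation}

\medskip
\emph{Step 3: the coefficients.} The function $\varphi(x)=Ee^{-x/(2w)}$ is
positive, convex and strictly decreasing, and
\begin{equation}
E_\vartheta T_1(a)=\varphi(a\T Va)\av\cos(a\T\mu_i),\qquad E_0T_1(a)=\varphi(1).
\label{eq:cos}
\end{equation}
So \eqref{eq:means} gives $\varphi(a\T Va)\ge\varphi(1)-o(1)$. Hence $a\T Va\le2$
on the net, $\|V\|_2\le4$, and $\|\Omega^{-1}\|_2\le4/\underline k$.

Suppose $R=\|H\|_F>r_n$, and write $H=R(G+J)$ with $G\in\mathcal{G}_B$ and
$\|J\|_F\le3\delta$. The triangle inequality and (A6), applied to the columns
$G_k$, give
\[
\av\|G\T x_i\|\ge\Bigl\{\sum_k\bigl(\av|x_i\T G_k|\bigr)^2\Bigr\}^{1/2}\ge\kappa .
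\]
Also $\av\|G\T x_i\|^2\le c_2$. By Cauchy--Schwarz, the indicator in $T_2(G)$
equals one for at least a fraction $\kappa^2/(4c_2)$ of the indices.

For such an index, the argument of $\tanh$ is a symmetric noise of variance at
most $C$, plus a shift of at least $R(\kappa/2-\|J\T x_i\|)$. If
$\|J\T x_i\|\le\kappa/4$, the term has mean at least $c\min(R,1)$, by
\eqref{eq:tanh} and Chebyshev's inequality. Otherwise it has mean at least
$-\min(R\|J\T x_i\|,1)$. In both cases the mean is at least
$\min(R,1)(c-C\|J\T x_i\|^2)$. Averaging and using (A2),
\[
E_\vartheta T_2(G)\ge(c-C\delta^2)\min(R,1),\qquad\text{whereas }E_0T_2(G)=0 .
\]
For small $\delta$, \eqref{eq:means} and $r_n\to0$ now give
$\|H\|_F\lesssim r_n$. Consequently $\av\|\mu_i\|^2\lesssim r_n^2$.

\medskip
\emph{Step 4: the spectral norm.} The average of cosines in \eqref{eq:cos} is now
$1-O(r_n^2)$, so $\varphi(a\T Va)=\varphi(1)+O(r_n)$. Since
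$\varphi'\le\varphi'(2)<0$ on $(0,2]$, we get $a\T Va=1+O(r_n)$ on the net. Thus
$\|V-I\|_2\lesssim r_n$, which gives $\|\Omega-\Omega_0\|_2\lesssim r_n$ and
$\alpha=1+O(r_n)$.

\medskip
\emph{Step 5: the shape.} Suppose $R=\|\Delta\|_F>r_n$. Choose
$G\in\mathcal{G}_\Omega$ within $3\delta$ of $\Delta/R$, and put $N=L(G)$ and
$D=\Sigma_0^{1/2}\Delta\Sigma_0^{1/2}$. By the definition of $\alpha$ we have
$\tr D=0$, so $D=L(\Delta)$. Therefore
\[
V^{-1}=\alpha I+D,\qquad R/\overline k\le\|D\|_F\le R/\underline k,\qquad
\|N-D/R\|_F\le3\delta/\underline k .
\]
Since $\alpha V=I-VD$ and $\tr N=0$, for small $\delta$
\[
b:=-\tr(NV)=\frac{\tr(NVD)}{\alpha}
\ge\frac R\alpha\Bigl\{\frac1{\overline k^{\,2}}-\frac{3\delta}{\underline k^2}-O(r_n)\Bigr\}
\ge cR .
\]
The matrix $V^{1/2}NV^{1/2}-N$ has trace $-b$ and, by Step 4, Frobenius norm
$O(r_n)$. Its quadratic form in $g$ thus has mean $-b$ and variance $O(r_n^2)$.
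The terms of $z_i\T Nz_i$ that contain $\mu_i$ have expected absolute value at
most $C(\|\mu_i\|+\|\mu_i\|^2)$, which averages to $O(r_n)$. As $\tanh$ is
Lipschitz and $Ew^{-1}<\infty$,
\[
E_0T_3(G)-E_\vartheta T_3(G)
=E\Bigl\{\tanh\frac{g\T Ng}{w}-\tanh\frac{g\T Ng-b}{w}\Bigr\}+O(r_n).
\]
The integrand is nonnegative, and $g\T Ng$ has mean zero and variance at most
$2/\underline k^2$. Restricting to an event on which $|g\T Ng|$, $w$ and $1/w$
are bounded, \eqref{eq:tanh} shows that the expectation is at least $c\min(b,1)$.
So \eqref{eq:means} gives $R\lesssim r_n$, which completes \eqref{eq:main}.
\hfill$\square$

\section{Proof of Theorem~\ref{thm:scale}}
\label{app:scale}

In part (ii), conditions (A1)--(A7) are immediate and
$r_n^2\le q\log^2n/n\to0$. So Theorem~\ref{thm:main} applies in both parts, and
we may assume \eqref{eq:main}. In the notation of Appendix~\ref{app:main},
\[
V^{-1}=\alpha I+D,\qquad |\alpha-1|+\|D\|_F\lesssim r_n,\qquad
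\av\|\mu_i\|^2\lesssim r_n^2 .
\]
Under (P2) we may also assume $n^7\rho\le K$, by Lemma~\ref{lem:transfer} with
$\mathcal{A}$ the whole sample space. Note that
$\sqrt{\log n/n}\lesssim r_n/\sqrt q$. We evaluate the mean fitted weight
\[
W=\av\frac{\nu+q}{\nu+d_i},\qquad
d_i=(y_i-B\T x_i)\T\Omega(y_i-B\T x_i)=(z_i-\mu_i)\T V^{-1}(z_i-\mu_i),
\]
in two ways.

\medskip
\emph{Step 1: the true errors.} Put $\zeta_i^2=\nu+\|z_i\|^2$,
$\psi_i=(\nu+q)/\zeta_i^2$ and $v_i=z_i/\|z_i\|$. Under $P_0$ we have
$\psi_i=E(w_i\mid z_i)$. So $E\psi_i=1$, and Jensen's inequality gives
$Ee^{\nu\psi_i/4}\le Ee^{\nu w/4}<\infty$. Since
$\nu/\zeta_i^2\sim\mathrm{Beta}(\nu/2,q/2)$, the mean of
$\psi_i\|z_i\|^2/\zeta_i^2$ is $q/(\nu+q+2)\ge1/(\nu+3)$. By the inequalities of
Markov and Chebyshev, with probability tending to one,
\begin{equation}
\max_i\psi_i\lesssim\log n,\quad
|\av\psi_i-1|\le\sqrt{\frac{\log n}{n}},\quad
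\av\psi_i^3\lesssim1,\quad
\av\frac{\psi_i\|z_i\|^2}{\zeta_i^2}\asymp1 .
\label{eq:psi}
\end{equation}
The $v_i$ are independent and uniform on the sphere, so
$E\{(v_i\T v_j)^2\mid v_i\}=1/q$ for $j\ne i$. By Chernoff's bound, all row sums
of the matrix $\{(v_i\T v_j)^2\}_{i,j}$ are at most $3n/q$, except with
probability $ne^{-n/(3q)}\to0$. This is the Gram matrix of the $v_iv_i\T$, and
its spectral norm is at most its largest row sum. Hence, simultaneously for all
$D$,
\begin{equation}
\av(v_i\T Dv_i)^2\le3\|D\|_F^2/q .
\label{eq:gram}
\end{equation}

\medskip
\emph{Step 2: $W$ measures the scale.} Compare the $i$th term of $W$ with
$(\nu+q)/(\nu+\alpha\|z_i\|^2)$. If $\|\mu_i\|\le\zeta_i/2$, then
$\nu+d_i\ge\zeta_i^2/8$ and
$|d_i-\alpha\|z_i\|^2|\lesssim\zeta_i^2|v_i\T Dv_i|+\zeta_i\|\mu_i\|$. The two
terms therefore differ by at most a constant times
\[
\psi_i|v_i\T Dv_i|+\psi_i^{3/2}\|\mu_i\|/\sqrt q .
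\]
By Cauchy--Schwarz, \eqref{eq:psi} and \eqref{eq:gram}, this averages to
$O(r_n/\sqrt q)$.

If $\|\mu_i\|>\zeta_i/2$, both terms are at most
$(\nu+q)/\nu\le4\psi_i\|\mu_i\|^2/\nu$. In part (i) these indices contribute
$O(r_n^2\log n)=O(r_n/\sqrt q)$. In part (ii) there are none, because
$\|\mu_i\|=\sqrt\omega\,\|H\|_F\to0$ while $\zeta_i\ge\sqrt\nu$. In both parts,
then,
\begin{equation}
W=\av\frac{\nu+q}{\nu+\alpha\|z_i\|^2}+O\Bigl(\frac{r_n}{\sqrt q}\Bigr)
=1-\gamma(\alpha-1)+O\Bigl(\frac{r_n}{\sqrt q}\Bigr),
\label{eq:W1}
\end{equation}
where $\gamma=\av\{\psi_i\|z_i\|^2/(\nu+\alpha\|z_i\|^2)\}\asymp1$ by
\eqref{eq:psi}. In particular $W=O(1)$.

\medskip
\emph{Step 3: rescaling the posterior.} Multiply $\rho$ and the $q$ diagonal
entries of $\Omega$ by $e^u$, keeping $B$ and the $\xi'_{kl}$ fixed. This sends
$\Omega$ to $e^u\Omega$, preserves positive definiteness, and has Jacobian
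$e^{(q+1)u}$. The likelihood is proportional to
$|\Omega|^{n/2}\prod_i(\nu+d_i)^{-(\nu+q)/2}$. A change of variables over the
whole parameter space gives $E(e^{h(u)}\mid Y)=1$, where
\[
h(u)=\Bigl(\frac{nq}2+q+1\Bigr)u-\frac{\nu+q}2\sum_i\log\frac{\nu+e^ud_i}{\nu+d_i}
-\frac\theta2(e^u-1)\tr\Omega+\log\frac{\pi(e^u\rho)}{\pi(\rho)}
\]
and $\pi$ is the density of $\rho$ under $\Pi^\circ$. By Markov's inequality,
$h(u)\le\log n$ for both values $u=\pm\sqrt{\log n/n}$, with posterior
probability at least $1-2/n$.

For $|u|\le1$ the last term of $h(u)$ is at most $2\ell|u|$ in absolute value,
where $\ell=1$ under (P1) and $\ell=K$ under (P2). Moreover
\[
\log\frac{\nu+e^ud_i}{\nu+d_i}
=u+\log\Bigl\{1+\frac{\nu(e^{-u}-1)}{\nu+d_i}\Bigr\}
\le u+\frac{\nu(e^{-u}-1)}{\nu+d_i}.
\]
Since $W=O(1)$ and $\tr\Omega=O(n)$, it follows that
\[
h(u)\ge\frac u2\bigl\{n\nu(W-1)+2q-\theta\tr\Omega\bigr\}-O(nu^2+\ell|u|).
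\]
Using both signs of $u$, we find that the expression in braces is
$O(\sqrt{n\log n}+\ell)$. With \eqref{eq:W1} this gives
\begin{equation}
\gamma(\alpha-1)=\frac{2q-\theta\tr\Omega}{n\nu}
+O\Bigl(\frac{r_n}{\sqrt q}+\frac\ell n\Bigr).
\label{eq:alpha}
\end{equation}

\medskip
\emph{Step 4: conclusion.} In part (i), $\tr\Omega=O(q)$ and
$(q+\ell)/n\lesssim r_n^2\lesssim r_n/\sqrt q$. So \eqref{eq:alpha} gives
$|\alpha-1|\lesssim r_n/\sqrt q$, and
\[
\|\Omega-\Omega_0\|_F\le\|\Omega-\alpha\Omega_0\|_F+|\alpha-1|\,\overline k\sqrt q
\lesssim r_n .
\]
In part (ii), $\tr\Omega=\alpha\omega q$ with $\alpha\to1$ and
$\theta\omega\ne2$. The remainder in \eqref{eq:alpha} is
$O(\log n/\sqrt n)=o(q/n)$. Hence $|\alpha-1|\ge cq/n$, and
\[
\|\Omega-\Omega_0\|_F\ge\frac{|\tr(\Omega-\Omega_0)|}{\sqrt q}
=\omega\sqrt q\,|\alpha-1|\ge\frac{cq^{3/2}}{n}.
\]
\hfill$\square$

\end{document}
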